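# Dense Cores and Tractable Posteriors in a Class of Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naik, Caron and Rousseau say that a sparse network has core-periphery structure when the subgraph on its core is dense. We show that this condition also governs the posterior distribution. We consider graphs drawn from a class of models with two weights per node, no further communities, and light-tailed Lévy densities that are log-concave in the log-weights. The class contains their generalized gamma model. When the scores have shape index greater than one, the joint posterior of all weights and core labels is contiguous to a product measure if and only if the core is dense. Otherwise it is asymptotically singular to every product measure. For a dense core, any shape index and known hyperparameters, we sample this posterior with vanishing total variation error in time nearly linear in the number of edges, treating integration and sampling in bounded dimension as primitive operations. In the generalized gamma model, hyperparameters with a compactly supported prior can be included in polynomial time, whereas samplers that update labels given latent edge counts can need stretched exponential time to correct one label.

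## 1 Introduction

Models based on exchangeable random measures [3, 15] produce sparse graphs with power-law degrees and interpretable node weights. Naik, Caron and Rousseau [10] brought core-periphery structure into this framework. Each node has a sociability, and core nodes have a second weight that acts only inside the core. They require the core subgraph to be dense, and they infer the core from the joint posterior of all the weights.

This posterior is an awkward object. It mixes discrete labels with continuous weights, and its dimension grows with the graph. In the power-law regime most nodes have bounded degree [4], so their weights cannot be estimated consistently and no Gaussian approximation applies to them. The authors of [10] report local maxima, high-degree periphery nodes placed in the core, and, in a version with communities, chains that have not converged after $10^7$ iterations. They give no theory for the posterior or for its computation.

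We provide such a theory for the model without additional communities. All our results concern graphs drawn from the model, with a Lévy measure satisfying Assumption A below.

Our first result gives the definition of [10] a statistical meaning. Suppose that the scores have shape index $a>1$. If the core is dense, all but an arbitrarily small part of the posterior lies below a constant multiple of a measure under which all nodes are independent. If the core is not dense, the posterior is asymptotically singular to every such measure (Theorem 3.1).

Our second result is computational. For a dense core, any $a>0$ and known hyperparameters, a blocked Gibbs sampler draws all weights and labels jointly, with total variation error smaller than any inverse power of the graph size. Its cost, including initialisation, is linear in the number of edges up to logarithmic factors, when integrals and draws in bounded dimension are primitive operations (Theorem 5.1).

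Finally, in the generalized gamma model, we include unknown hyperparameters from a compact set at polynomial cost (Theorem 5.2). We also show that exact samplers built on the latent counts of [10] can be stretched exponentially slow (Theorem 5.3).

Section 2 introduces the models and Section 3 states the dichotomy. Section 4 reviews related work, and Section 5 treats computation. The proofs are in Appendix A.

**Notations.** Limits are taken as $\alpha\to\infty$. An event holds *w.h.p.* if its probability tends to one, and *overwhelmingly* if it fails with probability $O(\alpha^{-k})$ for every $k$. Constants $c,C>0$ depend only on the Lévy measure and may change from line to line. We write $|\cdot|$ for the Euclidean norm, TV for total variation distance and KL for relative entropy.

## 2 Network Models with a Core and a Periphery

### 2.1 Definitions

Let $w_i=(w_{i1},w_{i2})=(u_i,v_i)$ be the points of a Poisson process on $[0,\infty)\times(0,\infty)$ with mean measure $\alpha\rho$. Point $i$ is in the *core* if $u_i>0$, and in the *periphery* otherwise. For a pair $e=\{i,j\}$, put
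$$t_{ek}=2w_{ik}w_{jk}\ \ (i\ne j),\qquad t_{ek}=w_{ik}^2\ \ (i=j),\qquad t_e=t_{e1}+t_{e2}.$$
Given the weights, the edge indicators $z_e$ are independent, with means $p_e=1-e^{-t_e}$. Deleting isolated points leaves a graph $G$ with $N$ randomly ordered nodes, edge set $E$ and $m=|E|$ edges.

Let $w_*$ be the total weight of the deleted points, and $M_\alpha$ the law of the total weight of the whole process. By Mecke's formula, the posterior is
$$\pi(dw,dw_*)\ \propto\ \prod_{e\in E}(e^{t_e}-1)\ \exp\Big(-\Big|w_*+\sum_{i=1}^Nw_i\Big|^2\Big)\prod_{i=1}^N\rho(dw_i)\,M_\alpha(dw_*).\tag{2.1}$$

**Definition 2.1 (Factorisation defect).** For $K\ge1$, let
$$\Delta_K(\pi)=\inf_Q\ \sup_{\mathcal E}\ \{\pi(\mathcal E)-KQ(\mathcal E)\}\in[0,1].$$
The supremum is over events, and the infimum is over laws $Q$ under which $w_1,\dots,w_N,w_*$ are independent.

Thus $\Delta_K$ is the posterior mass that a rejection sampler must miss if it uses independent proposals and envelope constant $K$.

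### 2.2 A class of Lévy measures

**Definition 2.2 (Profile).** A *profile of index* $s\in\mathbb R$ is a positive, log-concave, $C^2$ function $f$ on $\mathbb R$ such that $(\log f)'(y)\to s$ as $y\to-\infty$ and $f(y)\le C\exp(-e^{cy})$ for $y\ge0$.

**Assumption A.** We have $\rho=\rho_p+\rho_c$, with
$$\rho_p=\delta_0(du)\,f_p(\log v)\frac{dv}{v},\qquad \rho_c=f_0(\log u)\,f_1\Big(\log\frac vu\Big)\frac{du\,dv}{uv}.$$
Here $f_p,f_0,f_1$ are profiles of indices $-\sigma$, $-\sigma_c$ and $a$, where $0\le\sigma<1$, $\sigma_c<\sigma$ and $a>0$.

We call $v/u$ the *score* of a core node and $a$ the *shape index*. A profile is integrable exactly when its index is positive. Hence $\rho_p$ is infinite and $G$ is sparse. The core has of order $\alpha^2$ edges, and its number of nodes divided by $\alpha$ tends to the mass of $\rho_c$. So **the core is dense in the sense of [10] if and only if $\sigma_c<0$**.

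The *generalized gamma model* of [10], with $\sigma\in[0,1)$ and $\tau,a,b>0$, has
$$f_0(x)=\frac{(1-e^{-e^x})e^{-\sigma x-\tau e^x}}{\Gamma(1-\sigma)},\qquad f_1(x)=\frac{b^a e^{ax-be^x}}{\Gamma(a)},\qquad f_p=f_1*\frac{e^{-\sigma x-(1+\tau)e^x}}{\Gamma(1-\sigma)}.$$
It satisfies Assumption A with $\sigma_c=\sigma-1$. Indeed, convolution preserves log-concavity [14], $e^{\sigma y}f_p(y)$ has a positive limit at $-\infty$, and $f_p(y)\le C\exp(-ce^{y/2})$ for $y\ge0$.

## 3 Core Density and Posterior Factorisation

**Theorem 3.1.** *Let Assumption A hold, and let $G$ be drawn from the model.*

*(i) If the core is dense and $a>1$, then*
$$\lim_{K\to\infty}\limsup_{\alpha\to\infty}\mathbb E\,\Delta_K(\pi)=0.$$

*(ii) If the core is not dense, then for every $a>0$ and every $K$,*
$$\lim_{\alpha\to\infty}\mathbb E\,\Delta_K(\pi)=1.$$

For $a>1$, density of the core is therefore necessary and sufficient for the posterior to be contiguous to a product measure. The constant $K$ in (i) does not grow with the number of nodes.

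The mechanism is as follows. For small weights, an edge contributes approximately $2(u_iu_j+v_iv_j)$ to (2.1). This factorises unless both endpoints are in the core. A core edge creates a squared posterior correlation of order $(\alpha^2u_iu_j)^{-1}$, and it is present with probability of order $u_iu_j$. Each pair of core nodes thus contributes about $\alpha^{-2}$, whatever its weights. The total is of the order of the reciprocal of the edge density of the core.

## 4 Discussion

The closest posterior theory is that of Naulet, Rousseau and Caron [11]. They prove asymptotic normality for the three hyperparameters of the Caron–Fox multigraph model, which has no core. Miao and Li [9] give guarantees for spectral core identification in different models. Neither work concerns the joint posterior of node weights and labels.

Zhuo and Gao [18] prove polynomial mixing for stochastic block models in a regime where the posterior concentrates on the true labelling. Li and Smith [8] reduce the cost of one MCMC sweep for latent position models, but do not bound the number of sweeps. We know of no earlier mixing guarantee for (2.1). Mean-field error bounds are available for log-concave measures [7] and for some latent variable models [17]. Theorem 3.1 differs in characterising when the error stays bounded.

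We borrow several ideas.

- Localising a posterior to a region of log-concavity follows Nickl and Wang [12]. Here log-concavity appears only after the low-degree nodes are integrated out.
- Lemma A.6 is due to Ascolani, Lavenant and Zanella [1], and our two-block argument is in the spirit of Otto and Reznikoff [13].
- The tilted rejection sampler follows Koehler, Lee and Risteski [6].
- Inequality (A.13) is a variant of a bound of Lacker, Mukherjee and Yeung [7].
- Inequality (A.14) is the purity bound familiar from quantum information.
- The reduction of integration to sampling is that of Jerrum, Valiant and Vazirani [5].

## 5 Posterior Inference

Let $n$ be a known number with $n\le\alpha\le2n$. If $\alpha$ is known, take $n=\alpha$. Put
$$L=\log n,\qquad\Lambda=L^{k_1},\qquad\eta=\Lambda^{-k_2},\qquad\lambda=\eta^4,\qquad D=\eta^{-k_3},$$
where $k_1,k_2,k_3$ are sufficiently large constants depending only on $\rho$. The constants $c,C$ never depend on them.

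### 5.1 Localisation

Let $d_i$ be the degree of node $i$ and $d_i(A)$ its number of neighbours in $A$, ignoring loops. Take $A=\{j:\lambda n\le d_j\le2\lambda n\}$. Let $A_p$ consist of those $j\in A$ for which $d_j(A)/d_j$ is at least $1-\Lambda^{-2}$ times its maximum over $A$, and let $A_c=A\setminus A_p$. Define
$$\hat V_p=\Big(\tfrac12\sum_{j\in A_p}d_j(A_p)\Big)^{1/2},\qquad\hat v_i=\frac{d_i(A_p)}{2\hat V_p},\qquad\hat V_c=\sum_{j\in A_c}\hat v_j,$$
$$\hat U_c=\Big(\tfrac12\sum_{j\in A_c}d_j(A_c)-\hat V_c^2\Big)^{1/2},\qquad\hat u_i=\frac{d_i(A_c)/2-\hat v_i\hat V_c}{\hat U_c}.$$
These estimates take $O(m)$ arithmetic operations. They define a product set $B$ as follows. If any of them is undefined, set $B=\emptyset$.

- Node $i$ is *light* if $\hat u_i+\hat v_i\le D^3/n$. We require $u_i+v_i\le2D^3/n$ and leave its label free.
- Any other node is fixed in the periphery if $\hat u_i\le\hat v_i/(2\Lambda)$, and in the core otherwise.
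- A non-light node with $\hat v_i\le D/n$ is *mixed*. It is necessarily in the core, and we require $v_i\le2D/n$.
- All remaining non-zero coordinates of non-light nodes are *heavy*. For these we require $|\log w_{ik}-\log\hat w_{ik}|\le\eta$.

Write $\mathcal L$ and $\mathcal M$ for the sets of light and mixed nodes, and call the nodes of $\mathcal S=\mathcal L\cup\mathcal M$ *soft*. Let $h$ be the vector of logarithms of the heavy coordinates. Let $\ell$ collect the *light variables*, namely $(w_i)_{i\in\mathcal L}$, $(v_i)_{i\in\mathcal M}$ and $w_*$. Put $\pi^B=\pi(\cdot\mid B)$.

### 5.2 A blocked Gibbs sampler

**Algorithm 1.** Draw $h$ from the product $\mu_0$ of its prior factors restricted to $B$, using only $f_0$ for mixed nodes. Then repeat the following $\lceil L^2\rceil$ times.

1. Draw $\ell$ from $\pi^B(\cdot\mid h)$, using the rejection sampler of Section A.5.
2. Make $\lceil N_H/\eta\rceil$ updates, where $N_H$ is the number of non-light nodes. Each update picks a non-light node uniformly and redraws its heavy coordinates from their conditional law under $\pi^B$.

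As is usual for Gibbs samplers, we treat low-dimensional conditionals as available. Sampling from, or integrating against, an explicit density in a bounded number of variables is charged one operation, plus one for each edge factor it contains. The same applies to exponential tilts of the two-dimensional law $M_\alpha$.

**Theorem 5.1.** *Let Assumption A hold with a dense core, and let $G$ be drawn from the model, with $\alpha$ and $\rho$ known. There is $k_0=k_0(\rho)$ such that, for every $k$, the following holds w.h.p. Algorithm 1 has expected cost at most $m(\log\alpha)^{k_0}$, and the law of its output is within $\alpha^{-k}$ of $\pi$ in total variation.*

### 5.3 Unknown hyperparameters

In the generalized gamma model, let $\theta=(\alpha/n,\sigma,\tau,a,b)$ have a positive continuous prior density on a compact rectangle $\Theta\subset[1,2]\times[0,1)\times(0,\infty)^3$.

**Theorem 5.2.** *There is an algorithm of cost $n^{O(1)}$ with the following property. For every $\theta_0\in\Theta$, if $G$ is drawn under $\theta_0$, the total variation distance between the law of its output and the joint posterior of $(\theta,w_1,\dots,w_N)$ tends to zero in probability.*

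### 5.4 Samplers based on latent counts

The sampler of [10] writes $z_e=\mathbf 1\{n_{e1}+n_{e2}>0\}$, with independent counts $n_{ek}\sim\mathrm{Poisson}(t_{ek})$, and updates the labels given the counts. Put $m_i=\sum_{e\ni i}n_{e1}$. Call a Markov chain *count-conditioned* if each step preserves the augmented posterior and can move node $i$ out of the core only from a state with $m_i=0$.

This covers exact versions of that sampler with fixed hyperparameters, however the counts and continuous weights are updated. We do not analyse the approximate label update implemented in [10].

**Theorem 5.3.** *Let $G$ be drawn from the generalized gamma model with fixed, known hyperparameters. W.h.p. there is a node $i$ with $\pi(u_i>0)\le1/\alpha$ such that the following holds. Every count-conditioned chain, started from the augmented posterior conditioned on $u_i>0$, keeps $i$ in the core for $e^{c\sqrt\alpha}$ steps with probability at least $1-e^{-c\sqrt\alpha}$.*

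## 6 Conclusions

Under Assumption A with $a>1$, a dense core is exactly the condition under which the posterior is contiguous to a product measure. With a dense core and known hyperparameters, the posterior can be sampled at nearly linear cost for every $a>0$.

Theorem 3.1(i) is not proved for $a\le1$, a range that includes the value $a=0.2$ used in the simulations of [10]. The other results do cover that range. We do not treat overlapping communities or misspecified models, and we have not tried to make the logarithmic factors practical.

## References

1. F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
2. S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.
3. F. Caron and E. Fox. Sparse graphs using exchangeable random measures. *J. R. Stat. Soc. B* 79, 2017.
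4. F. Caron, F. Panero and J. Rousseau. On sparsity, power-law and clustering properties of graphex processes. arXiv:1708.03120.
5. M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.
6. F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.
7. D. Lacker, S. Mukherjee and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260.
8. Z. Li and A. Smith. Accurate and efficient MCMC for latent position models. arXiv:2605.30134.
9. R. Miao and T. Li. Informative core identification in complex networks. arXiv:2101.06388.
10. C. Naik, F. Caron and J. Rousseau. Sparse networks with core-periphery structure. arXiv:1910.09679.
11. Z. Naulet, J. Rousseau and F. Caron. Asymptotic analysis of statistical estimators related to multigraphex processes under misspecification. arXiv:2107.01120.
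12. R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298.
13. F. Otto and M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.* 243, 2007.
14. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
15. A. Todeschini, X. Miscouridou and F. Caron. Exchangeable random measures for sparse and modular graphs with overlapping communities. arXiv:1602.02114.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
17. C. Zhong, S. Mukherjee and B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
18. B. Zhuo and C. Gao. Mixing time of Metropolis–Hastings for Bayesian community detection. arXiv:1811.02612.

## Appendix A: Proofs

### A.1 Conventions and standard tools

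In probability estimates, $w_i$ denotes the true weight. A statement made "on $B$" concerns every configuration in $B$. We often use the *Bayes identity*: given $G$, the true configuration has law $\pi$, and given also that it lies in $B$, it has law $\pi^B$.

Suppose that $\nu\propto e^{-V}$ on a box, with $V$ $\kappa$-strongly convex. Then its coordinate marginals and conditionals have the same property [14], and [2]
$$\operatorname{Var}_\nu f\le\frac1\kappa\mathbb E_\nu|\nabla f|^2,\qquad\frac\kappa2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\frac1{2\kappa}\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2.\tag{A.1}$$
These are the Poincaré, transport and log-Sobolev inequalities. We also use them after rescaling coordinates.

Put $\chi(w)=4+|w|+(v/u)\mathbf 1_{u>0}$ and $\chi_i=\chi(w_i)$. Assumption A gives $\delta\in(0,1/3)$ such that
$$\int|w|(1+v^{-3\delta})e^{\chi^\delta}d\rho<\infty,\qquad\text{and, for a dense core,}\quad\int(1+v^{-3\delta})e^{\chi^\delta}d\rho_c<\infty.\tag{A.2}$$
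A profile of index $s$ satisfies $f(y)\ge f(0)e^{sy}$ for $y\le0$. Hence, for $t\le1$,
$$\rho(\{0\}\times[t,2t])\ge ct^{-\sigma},\qquad\rho([t,2t]^2)\ge ct^C.\tag{A.3}$$

By (A.2), overwhelmingly $\chi_i\le\Lambda$ for every point with $|w_i|\ge1/n$. Also $\mathbb EN\le\alpha\int\min(1,C\alpha|w|)\,d\rho\le Cn^{2-3\delta}$. So w.h.p. $N\le n^{2-2\delta}$, and w.h.p. $\sum_i|w_i|\le Cn$.

**Lemma A.1.** *Fix a Borel set $\mathcal R$, which may depend on $n$. Put $\mu_i=\alpha\int_{\mathcal R}(1-e^{-2\langle w_i,w\rangle})\rho(dw)$. Overwhelmingly, for every point $i$, its number of neighbours with weight in $\mathcal R$ differs from $\mu_i$ by at most $L\sqrt{\mu_i}+L^2$.*

*Proof.* For a point added at $w_i$, this number is Poisson with mean $\mu_i\le C\alpha|w_i|$. The bound fails with probability at most $C\min(1,\mu_i)e^{-cL^2}$. By Mecke's formula, the expected number of failures is at most $Cn^2e^{-cL^2}$. ∎

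### A.2 Localisation

**Lemma A.2.** *Under Assumption A, overwhelmingly the true configuration lies in $B$, with each coordinate of $h$ within $\eta/2$ of the centre of its interval. Consequently $\mathbb E\,\pi(B^c)=O(n^{-k})$ for every $k$.*

*Proof.* Let $\psi(w)=\int(1-e^{-2\langle w,w'\rangle})\rho(dw')$ and $\bar w=\int w\,d\rho$. The function $\psi$ is increasing and concave, and $\psi(w)=2\langle w,\bar w\rangle(1+O(|w|))$. On the band $\mathcal A=\{\lambda n\le\alpha\psi\le2\lambda n\}$ we therefore have $|w|\asymp\lambda$. Since $\psi(2w)\le2\psi(w)$, the band contains sets of both types in (A.3), with $t\asymp\lambda$.

Put $s_p=(0,V_p)=\alpha\int_{\mathcal A}w\,d\rho_p$ and $s_c=(U_c,V_c)=\alpha\int_{\mathcal A}w\,d\rho_c$. By (A.2) and (A.3),
$$V_p,U_c,V_c\ge n\lambda^C,\qquad V_c\le2\Lambda U_c,\qquad U_c=o(V_p).$$
For the last relation, use $\rho_c(\mathcal A)\le C\lambda^{-s}\int|w|^sd\rho_c$ with $s\in(\sigma_c,\sigma)$.

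Move both ends of the band by factors $1\pm n^{-1/3}$ to get $\mathcal A^-\subset\mathcal A\subset\mathcal A^+$. By Lemma A.1, $A$ contains all points in $\mathcal A^-$ and only points in $\mathcal A^+$.

Along each ray, the derivative of $\log\psi$ with respect to $\log|w|$ is at least $1/2$ near the origin. So $\mathcal A^+\setminus\mathcal A^-$ meets each ray in logarithmic length $O(n^{-1/3})$. As $f_p(y),f_0(y)\le Ce^{-y}$, its $\rho$-mass is $O(n^{-1/3}/\lambda)$, which is smaller than any power of $\lambda$.

Let $A_p^\circ$ and $A_c^\circ$ be the true periphery and core members of $A$. Apply Lemma A.1 and Poisson concentration to the periphery and core parts of $\mathcal A^\pm$. For $\bullet\in\{p,c\}$ and all $i$, this gives
$$d_i(A_\bullet^\circ)=2\langle w_i,s_\bullet\rangle(1+O(\lambda\Lambda))+O(L^2/\lambda),\qquad\sum_{j\in A_\bullet^\circ}w_j=s_\bullet(1+O(\lambda)),\tag{A.4}$$
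the second relation holding coordinatewise. Hence, for $i\in A$,
$$\frac{d_i(A)}{d_i}=\frac{u_iU_c+v_i(V_p+V_c)}{\alpha(u_i\bar w_1+v_i\bar w_2)}\,(1+O(\lambda\Lambda)).$$
For periphery nodes the fraction on the right equals $r_0=(V_p+V_c)/(\alpha\bar w_2)$. For core nodes it is at most $r_0(1-c/\Lambda)$, because $u_i\ge v_i/\Lambda$ and $U_c=o(V_p)$. Therefore $A_p=A_p^\circ$ and $A_c=A_c^\circ$.

Substituting (A.4) into the estimators shows that $\hat V_p/V_p$ and $\hat V_c/V_c$ are $1+O(\lambda\Lambda)$, and that $\hat U_c/U_c=1+O(\lambda\Lambda^3)$. For large $k_2$ and $k_3$ it follows that
$$|\hat v_i-v_i|\le\eta^2(v_i+D/n),\qquad|\hat u_i-u_i|\le\eta^2(u_i+v_i+D/n).$$

These bounds give the constraints on light and mixed nodes. At a non-light node, both errors are at most $2\eta^2(u_i+v_i)$, and either $u_i=0$ or $u_i\ge v_i/\Lambda$. Its label is therefore correct, and its heavy coordinates have relative error $O(\eta^2\Lambda)$. The last claim follows from the Bayes identity. ∎

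### A.3 The soft nodes

Let $S$ be the sum of all heavy coordinates and $T$ the sum of all light variables, both as vectors in $\mathbb R_+^2$. W.h.p., both coordinates of $S$ lie in $[cn,Cn]$ on $B$.

For a direction $\xi$ in $h$-space, extended by zero to all other coordinates, put
$$\omega_{ik}=n\hat w_{ik},\qquad\|\xi\|^2=\sum\omega_{ik}\xi_{ik}^2,\qquad\xi_{ek}=\xi_{ik}+\xi_{jk}\quad(e=\{i,j\}).$$
Every heavy coordinate has $\omega_{ik}\ge D$, and mixed nodes have $\omega_{i1}\ge D^3/2$.

Let $\gamma=\delta/10$, $\epsilon_0=n^{\gamma-1}$ and $\mathcal S^+=\{i:v_i\le\epsilon_0\}$. W.h.p. this set contains all soft nodes and all isolated points. By (A.2) and Markov's inequality, w.h.p. the true weights satisfy
$$|T|\le\sum_{i\in\mathcal S^+}|w_i|\le n^{1-\delta}.\tag{A.5}$$

Let $\Gamma$ be the graph on $\mathcal S$ formed by the non-loop edges with a light endpoint. Put $q_{ek}=t_{ek}/t_e$. Define $c_e=1$ if $e$ has a light endpoint, $c_e=\sup_Bq_{e2}$ if it has a mixed endpoint and no light one, and $c_e=0$ otherwise.

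**Lemma A.3.** *Suppose the core is dense. There is a constant $r$ such that, w.h.p., every component of $\Gamma$ has at most $r$ nodes, and the sum of $c_e$ over edges between distinct mixed nodes is at most $n^{-\delta}$. Moreover, w.h.p., for all $\xi$,*
$$\sum_{i\in\mathcal S}\Big(\sum_jz_{ij}c_{ij}(|\xi_i|+|\xi_j|)\Big)^2+\sum_{\{i,j\}\in E}c_{ij}(|\xi_i|+|\xi_j|)^2\le\frac CD\|\xi\|^2.\tag{A.6}$$

*Proof.* Let $\mathcal M^+$ be the set of core points of $\mathcal S^+$, and let $\mathcal L^+=\{i\in\mathcal S^+:u_i\le\epsilon_0\}$. These contain $\mathcal M$ and $\mathcal L$ respectively. By (A.2), w.h.p. $|\mathcal M^+|\le n^{1-\delta}$. We now condition on the weights.

Let $\Gamma^+\supset\Gamma$ consist of the non-loop edges within $\mathcal S^+$ that meet $\mathcal L^+$. Such a pair has $p_{ij}\le2v_iv_j+2\Lambda\epsilon_0\mathbf 1\{i,j\in\mathcal M^+\}$. So every expected degree in $\Gamma^+$ is at most $n^{-\delta/2}$. The expected number of subtrees with $r$ edges is then at most $Cn^2r!\,n^{-(r-1)\delta/2}$, which tends to zero for a large fixed $r$.

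Put $\bar v_i=v_i+D/n$ and $c_{ij}^+=\min\{1,C\bar v_i\bar v_j/(u_iu_j)\}$. If $i$ is mixed and $j$ is not light, then $c_{ij}\le c_{ij}^+$. Also $p_{ij}c_{ij}^+\le C\bar v_i\bar v_j$. The sum of $z_{ij}c^+_{ij}$ over distinct $i,j\in\mathcal M^+$ thus has mean at most $C(\epsilon_0n^{1-\delta})^2$, and is w.h.p. at most $n^{-\delta}$.

The matrix $(z_{ij}c_{ij})$, with rows $i\in\mathcal S$, has the following properties w.h.p.

- Restricted to columns $j\in\mathcal S^+$, its row and column sums are at most $r+2$. Indeed, each non-zero entry comes from a loop, an edge of $\Gamma^+$, or a pair counted in the preceding paragraph.
- For $j\notin\mathcal S^+$, the column sum is at most $\sum_{i\in\mathcal L^+}z_{ij}+\sum_{i\in\mathcal M^+}z_{ij}c_{ij}^+$, which has mean at most $C\Lambda v_jn^{1-\delta}$. By Bernstein's inequality it is at most $L^2+C\Lambda v_jn^{1-\delta}$. This is at most $n^{-\gamma/2}\omega_{jk}$ for each heavy coordinate of $j$, since $3\Lambda\omega_{jk}\ge nv_j\ge n^\gamma$.
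- The row sum of a light node is at most $CD^3$, by Lemma A.1. That of a mixed node is at most $CD$, by Bernstein's inequality and $\sum_{j\notin\mathcal S^+}p_{ij}c_{ij}^+\le Cn\bar v_i$.

Split each row according to whether $j\in\mathcal S^+$, and apply Cauchy–Schwarz. The left side of (A.6) is then at most
$$C\Big(D^2\sum_{i\in\mathcal M}|\xi_i|^2+\sum_{j\in\mathcal S^+}|\xi_j|^2+D^3n^{-\gamma/2}\|\xi\|^2\Big)\le\frac CD\|\xi\|^2.\qquad∎$$

### A.4 Curvature

Let $\phi(t)=\log(e^t-1)$. Write the density of $\pi^B$ as $e^{-U(h,\ell)}$, up to a constant. For fixed $\ell$,
$$U=U_0+\sum_iU_i(h_i)+\text{const},\qquad U_0=|S|^2-\sum_{e\in E}\phi(t_e).$$
Here $U_i$ contains the prior factor of node $i$ and its share of $2\langle S,T\rangle$, so it is convex.

Put $g_1(t)=t\phi'(t)$ and $g_2(t)=-t^2\phi''(t)$. These functions and their logarithms are 1-Lipschitz, both equal 1 at $t=0$, and $g_2\le1\le g_1$. We have $\partial_\xi^2U_0=\mathcal Q_0-\mathcal Q_1+\mathcal Q_2$, where
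$$\mathcal Q_0=\partial_\xi^2|S|^2,\qquad\mathcal Q_1=\sum_{e\in E}g_1(t_e)\sum_kq_{ek}\xi_{ek}^2,\qquad\mathcal Q_2=\sum_{e\in E}g_2(t_e)\Big(\sum_kq_{ek}\xi_{ek}\Big)^2.$$
By Jensen's inequality $\mathcal Q_2\le\mathcal Q_1$. Hence, on $B$,
$$\partial_\xi^2U_0\le\mathcal Q_0\le C_1\|\xi\|^2.\tag{A.7}$$

For fixed $h$, as $\ell$ ranges over $B$,
$$g_1(t_e)q_{ek}\ \text{ and }\ g_2(t_e)q_{ek}q_{el}\ \text{ oscillate by at most }\Lambda^Cc_e.\tag{A.8}$$
If $c_e=1$, this holds because $t_e\le C\Lambda^2$. If $0<c_e<1$, then $t_{e1}$ is fixed and $q_{e2}\le c_e$. If $c_e=0$, neither quantity depends on $\ell$.

**Lemma A.4.** *Under Assumption A, w.h.p., for the true $\ell$, every $h$ allowed by $B$ and every $\xi$,*
$$\partial_\xi^2U_0\ \ge\ \sum\chi_i^{-C}\omega_{ik}\xi_{ik}^2\ \ge\ \kappa\|\xi\|^2,\qquad\kappa=\Lambda^{-C}.\tag{A.9}$$
*If the core is dense, then w.h.p. (A.9) holds on all of $B$.*

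*Proof.* **Step 1: concentration at the truth.** Condition on the weights. The heavy coordinates belong to $\{(i,k):nw_{ik}\ge D/2\}$. This set has at most $Cn^2$ elements and does not depend on the edges.

On this set, in the norm $(\sum nw_{ik}\xi_{ik}^2)^{1/2}$, the forms $\mathcal Q_1$ and $\mathcal Q_2$ are sums of independent positive semidefinite forms of norm at most $\Lambda^C/D$. Their means have bounded norm and equal
$$\bar{\mathcal Q}_1=\partial_\xi^2|S+T|^2,\qquad\bar{\mathcal Q}_2=\sum_e\frac{(\partial_\xi t_e)^2}{e^{t_e}-1},$$
where the sum runs over all pairs of points. By the matrix Bernstein inequality [16], a deviation larger than $D^{-1/3}$ in operator norm has probability at most $Cn^2\exp(-D^{1/3}/\Lambda^C)$. With (A.5), this gives at the truth
$$\partial_\xi^2U_0\ge\bar{\mathcal Q}_2-CD^{-1/3}\|\xi\|^2,\qquad\mathcal Q_1\le C\|\xi\|^2.$$

**Step 2: the mean form.** Fix a power of two $s\in[8,2\Lambda]$ and let $I=\{i:\chi_i\le s\}$. Let $J_1$ and $J_2$ be the sets of points in $[1/s,2/s]^2$ and in $\{0\}\times[1/s,2/s]$. Both lie in $I$. By (A.3), w.h.p. both have at least $ns^{-C}$ elements, for all such $s$. Put
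$$W_k=\sum_{i\in I}\ \sum_{j\in J_k\setminus\{i\}}w_{ik}w_{jk}(\xi_{ik}+\xi_{jk})^2.$$

For $|J|\ge4$ we have $\sum_{i\ne j\in J}(x_i+x_j)^2\ge|J|\sum_Jx_j^2$. This gives $n\sum_{J_k}\xi_{jk}^2\le s^CW_k$. Now multiply $\xi_{ik}^2\le2(\xi_{ik}+\xi_{jk})^2+2\xi_{jk}^2$ by $w_{ik}w_{jk}$ and sum, to get
$$n\sum_{i\in I}w_{ik}\xi_{ik}^2\le s^CW_k.\tag{A.10}$$

All pairs in $W_1$ and $W_2$ have $t_e\le6$, so each contributes at least $c(\partial_\xi t_e)^2/t_e$ to $\bar{\mathcal Q}_2$. In $W_2$ we have $t_e=t_{e2}$, and so $W_2\le C\bar{\mathcal Q}_2$. The non-zero terms of $W_1$ have $t_e\le3st_{e1}$, and therefore
$$t_{e1}\xi_{e1}^2\le6s\big\{(\partial_\xi t_e)^2/t_e+t_{e2}\xi_{e2}^2\big\}.$$
Summing, and using (A.10) with $k=2$, gives $W_1\le s^C\bar{\mathcal Q}_2$.

The left side of (A.10) is thus at most $s^C\bar{\mathcal Q}_2$ for both values of $k$. Divide by $s^{C+1}$ and sum over $s$. After enlarging $C$, we obtain $\bar{\mathcal Q}_2\ge2\sum\chi_i^{-C}\omega_{ik}\xi_{ik}^2$.

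**Step 3: perturbation.** Moving $h$ within $B$ multiplies each $t_{ek}$ by a factor in $[e^{-4\eta},e^{4\eta}]$. The coefficients of the three forms then have relative change at most $\eta\Lambda^C$. So $\partial_\xi^2U_0$ changes by at most $\eta\Lambda^C(\mathcal Q_0+\mathcal Q_1)\le\eta\Lambda^C\|\xi\|^2$.

For a dense core, then moving $\ell$ changes it by at most $\Lambda^C\|\xi\|^2/D$, by (A.8) and (A.6). For large $k_2$, all these errors are absorbed by Step 2. ∎

### A.5 The conditional law of the light variables

Assume that the core is dense, and work on the events above. Then
$$\pi^B(d\ell\mid h)\propto e^{-|T|^2+R}\,\nu(d\ell),\tag{A.11}$$
where $\nu$ is a product over $w_*$ and the components of $\Gamma$. The term $R$ is the sum of $\phi(t_e)-\phi(t_{e1})$ over edges between distinct mixed nodes. By Lemma A.3, $0\le R\le\Lambda^Cn^{-\delta}\le1$.

For $s\in\mathbb R_+^2$, let $\nu^s\propto e^{-2\langle s,T\rangle}\nu$, which is again a product measure. Each component contributes at most $2rD^3/n$ to $|T|$. Under $\nu^s$, the variable $w_*$ is the total weight of a Poisson process with intensity $\alpha e^{-2\langle S+s,w\rangle}\rho(dw)$. Hence, by (A.2),
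$$\operatorname{tr}\operatorname{Var}_{\nu^s}T\le CND^6/n^2+\alpha\int|w|^2e^{-cn|w|}d\rho\le n^{-\delta}.\tag{A.12}$$

The map $s\mapsto\mathbb E_{\nu^s}T$ has Jacobian $-2\operatorname{Var}_{\nu^s}T$, so it is a $\tfrac12$-contraction of $\mathbb R_+^2$. Starting from zero, $\lceil L^2\rceil$ iterations give an $s$ with $|\mathbb E_{\nu^s}T-s|\le1/2$.

**The rejection sampler** proposes from $\nu^s$ and accepts with probability $e^{-|T-s|^2+R-1}$. It samples (A.11) exactly. By Jensen's inequality its acceptance probability is at least $e^{-2}$. In particular $\pi^B(\cdot\mid h)\le e^2\nu^s$, and the expected cost is $O(mL^2)$.

**Lemma A.5.** *Let the core be dense and put $\varepsilon=\Lambda^C/D$. W.h.p., for all $h,h'$ allowed by $B$,*
$$\mathrm{KL}\big(\pi^B(\cdot\mid h)\,\|\,\pi^B(\cdot\mid h')\big)\le\tfrac\varepsilon2\|h-h'\|^2.$$
*Moreover, the $h$-marginal $\pi_H$ of $\pi^B$ is $\kappa/2$-strongly log-concave in the norm $\|\cdot\|$.*

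*Proof.* Up to terms that do not involve $\ell$,
$$\partial_\xi U=2\langle\partial_\xi S,T\rangle-\sum_{e\in E}\sum_kg_1(t_e)q_{ek}\xi_{ek}+\sum_{i\in\mathcal M}\xi_{i1}(\log f_1)'\Big(\log\frac{v_i}{u_i}\Big).$$
We bound its variance under any product measure satisfying (A.12). The first term has variance at most $Cn^{-\delta}\|\xi\|^2$, since $|\partial_\xi S|\le C\|\xi\|$. Edges between distinct mixed nodes have total oscillation at most $\Lambda^Cn^{-\delta}\|\xi\|$.

What remains is a sum of functions of single components of $\Gamma$. By (A.8), (A.6) and the boundedness of $(\log f_1)'$ on $(-\infty,0]$, their squared oscillations sum to at most $\Lambda^C\|\xi\|^2/D$.

The interpolating laws $\mu_t\propto\pi^B(\cdot\mid h)^t\pi^B(\cdot\mid h')^{1-t}$ also have the form (A.11). Each is therefore at most $e^2$ times such a product measure. So $\operatorname{Var}_{\mu_t}\partial_\xi U(h'',\cdot)\le\varepsilon\|\xi\|^2$ for every $h''$.

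Integrating along the segment from $h$ to $h'$ shows that $F=U(h',\cdot)-U(h,\cdot)$ has variance at most $\varepsilon\|h-h'\|^2$ under each $\mu_t$. The relative entropy equals $\int_0^1t\operatorname{Var}_{\mu_t}F\,dt$, which proves the first claim.

For the second, let $V=-\log\pi_H$. Then
$$V(h')-V(h)=\mathbb E[F\mid h]-\mathrm{KL}\big(\pi^B(\cdot\mid h)\|\pi^B(\cdot\mid h')\big)\ge\langle\mathbb E[\nabla U\mid h],h'-h\rangle+\tfrac{\kappa-\varepsilon}2\|h'-h\|^2.$$
We may assume $\varepsilon\le\kappa/8$, and the claim follows. ∎

### A.6 Proof of Theorem 5.1

We recall the argument of [1], in order to check that it respects box constraints.

**Lemma A.6.** *Let $\nu\propto e^{-U}$ on a compact box with $M$ blocks of coordinates. Suppose $U=U_0+\sum_iU_i(x_i)$, where each $U_i$ is convex and continuous, and $\kappa\|\xi\|^2\le\partial_\xi^2U_0\le C_1\|\xi\|^2$. Let $\mu$ have density bounded above and away from zero. One random-scan Gibbs update multiplies $\mathrm{KL}(\mu\|\nu)$ by at most $1-\kappa/(C_1M)$.*

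*Proof.* Let $\Phi$ be the increasing triangular map from $\mu$ to $\nu$, and put $t=\kappa/C_1$. Let $x^{(i)}$ be $x$ with block $i$ replaced by $(1-t)x_i+t\Phi_i(x)$. This point stays in the box. Let $\mu^i$ be its law when $x\sim\mu$.

The assumptions on $U$ give $\sum_i\{U(x^{(i)})-U(x)\}\le t\{U(\Phi x)-U(x)\}$. For each coordinate $j$, we have $\log(1-t+t\partial_j\Phi_j)\ge t\log\partial_j\Phi_j$. Changing variables,
$$\sum_i\mathrm{KL}(\mu^i\|\nu)\le M\,\mathrm{KL}(\mu\|\nu)+t\,\mathbb E_\mu\Big[U(\Phi x)-U(x)-\sum_j\log\partial_j\Phi_j\Big]=(M-t)\,\mathrm{KL}(\mu\|\nu).$$
Updating block $i$ leaves relative entropy $\mathrm{KL}(\mu_{-i}\|\nu_{-i})\le\mathrm{KL}(\mu^i\|\nu)$. Average over $i$ and use convexity. ∎

The function $\log(\pi_H/\mu_0)$ is $n^C$-Lipschitz. Indeed, its gradient is a conditional mean of the likelihood terms and the bounded mixed-node terms of $-\nabla U$. Thus $\mathrm{KL}(\mu_0\|\pi_H)\le n^C$. The density of the chain with respect to $\pi^B$ also stays bounded above and away from zero.

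Suppose that a round starts with $h$-marginal $\mu$, and put $\mathcal K=\mathrm{KL}(\mu\|\pi_H)$. After Step 1 the joint relative entropy is $\mathcal K$. By the chain rule it splits into an $\ell$-marginal part and a conditional part.

Couple $\mu$ and $\pi_H$ optimally. By convexity, Lemma A.5 and (A.1), the marginal part is at most
$$\tfrac\varepsilon2W_2^2(\mu,\pi_H)\le\frac{2\varepsilon}{\kappa}\mathcal K\le\mathcal K/4.$$
Step 2 leaves this part unchanged. By Lemmas A.4 and A.6 and (A.7), it reduces the conditional part to at most $\mathcal K/4$.

Each round therefore halves the relative entropy, which ends below $n^C2^{-L^2}$. Pinsker's inequality and Lemma A.2 give the stated accuracy.

If $S$ and $T$ are stored, updating node $i$ costs $O(d_i+1)$. The expected total cost is thus $O(mL^2(L^2+\eta^{-1}))$. ∎

### A.7 Proof of Theorem 3.1(i)

Split the variables into $h'$, the log-weights of the non-soft nodes, and $\ell'=((w_i)_{i\in\mathcal S},w_*)$. Let $T'$ be the total weight in $\ell'$. On $B$, soft nodes have $v_i\le\epsilon_1:=2D^3/n$.

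Since $a>1$ and $\sigma_c<0$, we have $\int|w|v^{-1-s}d\rho_c<\infty$ for some $s>0$. Hence
$$\alpha\int_{v\le\epsilon_1}|w|\,d\rho_c\le n^{-c}.$$
So w.h.p. the mixed nodes have total weight at most $n^{-c}$, and no edge joins two distinct soft nodes that are truly in the core.

By Lemma A.1 and (A.2), every node has at most $n^{1-c}$ soft neighbours. On $B$, their total weight is therefore at most $n^{-c}$. Finally, $\pi^B(\cdot\mid h')$ has the form (A.11) with $R=0$ and $T'$ in place of $T$, and (A.12) holds with the bound $n^{-c}$.

**Step 1: the two blocks are asymptotically independent.** By Lemma A.5, the log-Sobolev inequality applies to the $h'$-marginal. It bounds the mutual information under $\pi^B$:
$$I(h';\ell')\le\frac1\kappa\sum_{j\notin\mathcal S}\sum_k\frac{\mathbb E\operatorname{Var}(\partial_{jk}U\mid h')}{\omega_{jk}}.$$
Up to a function of $h'$,
$$\partial_{jk}U=2w_{jk}T'_k-\sum_{i\in\mathcal S}z_{ij}g_1(t_{ij})q_{ij,k}.$$
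We have $0\le(g_1(t_{ij})-1)q_{ij,k}\le2w_{ik}w_{jk}$. Also $q_{ij,k}=\mathbf 1_{k=2}$ unless both nodes are in the core. Let $K_j$ count the soft core neighbours of $j$. Then
$$I(h';\ell')\le\Lambda^C\big(n^{-c}+\mathbb E_{\pi^B}Y\big),\qquad Y=\sum_{j\notin\mathcal S,\ u_j>0}\frac{K_j^2}{n\min(u_j,v_j)}.$$

When the truth lies in $B$, $K_j$ is at most the number of core neighbours with $v\le\epsilon_1$. For a point added at $w_j$, this number is Poisson with mean at most $2|w_j|n^{-c}$. The Bayes identity and Mecke's formula give
$$\mathbb E\big[\pi(B)\,\mathbb E_{\pi^B}Y\big]\le Cn^{-c}\int\frac{|w|+|w|^2}{\min(u,v)}\,d\rho_c.$$
The integral is finite because $a>1$. Hence $I(h';\ell')\to0$ in probability. By Pinsker's inequality and the Bayes identity, at the true $(h',\ell')$,
$$\mathrm{TV}\big(\pi^B,\ \pi^B(\cdot\mid\ell')\otimes\pi^B(\cdot\mid h')\big)\to0\quad\text{in probability}.$$

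**Step 2: the soft block is asymptotically a product.** In $\pi^B(\cdot\mid h')$, replace the factor $e^{t_e}-1$ of each edge of $\Gamma$ by $2v_iv_j$. Call the resulting law $\tilde\pi$. The replacement multiplies the unnormalised density by a function $\Psi\le1$, so
$$\mathrm{TV}(\tilde\pi,\pi^B(\cdot\mid h'))\le1-\mathbb E[\Psi\mid h'].$$

At the truth, w.h.p. every edge of $\Gamma$ has $t_e=2v_iv_j$, and so $\Psi\ge\exp(-\sum_\Gamma2v_iv_j)$. Given the weights, the sum of $v_iv_j$ over edges of $\mathcal S^+$ with $t_{e1}=0$ has mean at most $C(\sum_{\mathcal S^+}v_i^2)^2\le C(\epsilon_0n^{1-\delta})^2$. Thus $\mathbb E[\Psi\mid h']\to1$ in probability.

Now $\tilde\pi\propto e^{-|T'|^2}\tilde\nu$, where $\tilde\nu$ is a product over single nodes and $w_*$. Let $s$ be the fixed point of $s\mapsto\mathbb E_{\tilde\nu^s}T'$. Then $\tilde\pi\ge e^{-|T'-s|^2}\tilde\nu^s$. The bound (A.12) gives $\mathrm{TV}(\tilde\pi,\tilde\nu^s)\le n^{-c}$.

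**Step 3: the remaining dependence is bounded.** Let $\nu=\pi^B(\cdot\mid\ell')$ at the true $\ell'$, with node marginals $\nu_i$. Rescale coordinate $(i,k)$ by $(\chi_i^{-C}\omega_{ik})^{1/2}$, so that $\nu$ is 1-strongly log-concave by (A.9). Apply the chain rule, the log-Sobolev inequality for $\nu_i$, and the Poincaré inequality for $\nu(\cdot\mid h_i)$:
$$\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_i\nu_i\Big)\le\sum_iI(h_i;h_{-i})\le\frac12\sum_i\mathbb E\operatorname{tr}\operatorname{Var}(\nabla_iU\mid h_i)\le\frac12\sum_{i\ne j}\sum_{k,l}\mathbb E(\partial_{ik}\partial_{jl}U)^2.\tag{A.13}$$

In the original coordinates, for $e=\{i,j\}$ with $i\ne j$,
$$\partial_{ik}\partial_{jl}U=t_{ek}\mathbf 1_{k=l}-z_e\big\{g_1(t_e)q_{ek}\mathbf 1_{k=l}-g_2(t_e)q_{ek}q_{el}\big\}.$$
Its absolute value is at most $3\sqrt{t_{ek}t_{el}}+z_eq_{e1}q_{e2}$. On $B$, both terms are within a constant factor of their true values. The second vanishes unless both nodes are in the core, and $p_eq_{e1}q_{e2}\le2v_iv_j$.

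Since $v/\min(u,v)\le\chi$ in the core, the right side of (A.13) is w.h.p. bounded by a random variable with mean at most
$$C\Big(\int\chi^C|w|\,d\rho\Big)^2+C\Big(\int\chi^C\,d\rho_c\Big)^2.$$
This is finite because the core is dense.

For any laws $\nu$ and $Q$, we have $\sup_{\mathcal E}\{\nu(\mathcal E)-KQ(\mathcal E)\}\le(\mathrm{KL}(\nu\|Q)+1)/\log K$. Also $\Delta_K$ is 1-Lipschitz in total variation. The three steps and Lemma A.2 give $\limsup\mathbb E\Delta_K(\pi)\le C/\log K$. ∎

### A.8 Proof of Theorem 3.1(ii)

Write $\mathrm{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. Since $1-\Delta_K(\pi^B)\le\sqrt K\sup_Q\mathrm{Aff}(\pi^B,Q)$, it suffices to show that this supremum tends to zero in probability.

**Step 1: reduction to two groups of coordinates.** Fix a small absolute constant $c_0$ and a number $u_0\in(0,c_0)$. Among nodes with $\hat u_i\in[u_0/2,2c_0]$, let $X$ be those with $\hat v_i/\hat u_i\in[1,4]$, and $Y$ those with $\hat v_i/\hat u_i\in[5,8]$. Put
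$$x_i=\sqrt{\omega_{i1}}\log u_i\quad(i\in X),\qquad y_j=\sqrt{\omega_{j1}}\log u_j\quad(j\in Y).$$
Let $\zeta$ denote all other variables, and let $\nu=\pi^B(\cdot\mid\zeta)$. In what follows, constants in $O(\cdot)$ may depend on $u_0$, but $c$ and $C$ do not.

Under a product law $Q$, the vectors $x$ and $y$ are independent given $\zeta$. Their conditional affinity with $\nu$ is therefore at most the largest singular value $s_1(\zeta)$ of the kernel $\sqrt{\nu(x,y)}$. By Cauchy–Schwarz, $\mathrm{Aff}(\pi^B,Q)^2\le\mathbb E_{\pi^B}s_1^2$. Bounding $s_1^4$ by the sum of the fourth powers of all singular values gives
$$s_1^4\le\mathbb E\,\mathrm{Aff}\big(\nu(\cdot\mid y),\nu(\cdot\mid y')\big)^2,\tag{A.14}$$
where $y$ and $y'$ are independent draws from the $y$-marginal of $\nu$.

By the Bayes identity, it suffices to bound (A.14) at the true $\zeta$. There, w.h.p., $\kappa I\preceq\nabla^2U\preceq CI$ in the variables $(x,y)$. This follows from (A.5), (A.7) and Lemma A.4, as the prior contributes only $O(1/n)$. By Lemma A.2, $\nu$ gives mass $1-o_P(1)$ to points at distance at least one from the boundary of its box.

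**Step 2: anti-concentration.** Let $\mu\propto e^{-U}$ on a box, with $\nabla^2U\preceq CI$. Suppose that $F$ has derivative at least $\beta$ in a fixed unit direction throughout the box. Then, for all real $z$ and all $s>0$,
$$\mu(|F-z|\le s)\le Cs/\beta+\mu(\text{distance to the boundary}<1).\tag{A.15}$$
To see this, condition on a line in that direction. At a point $t$ at distance at least one from the boundary, the conditional density satisfies $f(t+r)+f(t-r)\ge cf(t)$ for $r\le1$. Integrating over $r$ gives $f(t)\le C$.

**Step 3: the interaction is large.** Let $\mathsf J=(\partial_{x_i}\partial_{y_j}U)$ at the centre of the box, and let $\Sigma=\sum\mathsf J_{ij}^2$. On an edge, the unscaled mixed derivative differs from $-q_{e1}q_{e2}$ by at most $3t_e$. It is therefore at most $-c$ when $c_0$ is small.

Let $\mathcal X$ and $\mathcal Y$ be the sets of weights with $u\in[u_0,c_0]$ and with $v/u$ in $[2,3]$ and $[6,7]$ respectively. Their points belong to $X$ and $Y$. By the law of large numbers, w.h.p.
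$$\Sigma\ge\frac c{n^2}\sum_{w_i\in\mathcal X,\ w_j\in\mathcal Y}\frac{z_{ij}}{u_iu_j}\ge c\rho(\mathcal X)\rho(\mathcal Y)=:\Sigma_0.$$
Because the core is not dense, $\Sigma_0\to\infty$ as $u_0\to0$.

Put $\mathsf g=\mathsf J(y'-y)$, and let $\mathsf J_i$ be row $i$ of $\mathsf J$. By (A.15), $\mathbb P(|\mathsf g_i|<t|\mathsf J_i|)\le Ct+o_P(1)$, uniformly in $i$. Take $t=\Sigma_0^{-1/4}$, and apply Markov's inequality to the sum of $|\mathsf J_i|^2$ over such rows. This gives $|\mathsf g|^2\ge\Sigma_0^{1/2}/2$ with probability at least $1-C\Sigma_0^{-1/4}-o_P(1)$.

**Step 4: the two conditionals separate.** Let $F(x)=U(x,y')-U(x,y)$. The potential is pairwise, so $\partial_iF$ depends on $x$ only through $x_i$.

The sets $X$ and $Y$ have $O(n)$ elements, and each side of the box has length $O(\eta\sqrt n)$. The unscaled third derivatives of the pair terms are bounded. Hence, throughout the box,
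$$\partial_{x_i}\partial_{y_j}U-\mathsf J_{ij}=O(\eta/n),\qquad\partial_{x_i}^2\partial_{y_j}U=O(n^{-3/2}).$$

Both $\partial_iF-\mathsf g_i$ and $\partial_i^2F$ are differences of one function evaluated at $y'$ and at $y$. By the Poincaré inequality, the first has second moment $O(\eta^2/(\kappa n))$ at the central value of $x_i$. The second has second moment $O(1/(\kappa n^2))$ at every $x_i$. Integrating in $x_i$ and summing over $i$,
$$\mathbb E\sup_x|\nabla F(x)-\mathsf g|^2=O(\eta^2/\kappa)\to0.$$

Outside an event of probability $C\Sigma_0^{-1/4}+o_P(1)$, the function $F$ thus has derivative at least $\Sigma_0^{1/4}/2$ in the direction of $\mathsf g$. The log-likelihood ratio of $\nu(\cdot\mid y)$ to $\nu(\cdot\mid y')$ is $F-z$ for a constant $z$. Their affinity is therefore at most
$$\nu(|F-z|\le s\mid y)^{1/2}+2e^{-s/2}.$$
Apply (A.15) with $s=\Sigma_0^{1/8}$. Then (A.14) gives $s_1^4\le C\Sigma_0^{-1/8}+o_P(1)$. Let $\alpha\to\infty$ and then $u_0\to0$. ∎

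### A.9 Proof of Theorem 5.2

All constants above can be chosen uniformly over $\Theta$. The set $B$, the conclusions of Lemma A.3 and the bounds $\kappa\|\xi\|^2\le\partial_\xi^2U_0\le C_1\|\xi\|^2$ involve only $G$. Sections A.5 and A.6 use the prior only through log-concavity, (A.2) and the bound on $(\log f_1)'$. So w.h.p. Algorithm 1 samples $\pi_\theta^B$ for all $\theta\in\Theta$ simultaneously. This remains true when the intervals for $h$ are shrunk.

**Normalising constants.** Let $Z_\theta$ be $\alpha^N$ times the integral over $B$ of the right side of (2.1). Bisect the intervals for $h$ one at a time. At each step, estimate the masses of the two halves from polynomially many samples, and keep the half with the larger estimate.

After $O(N\log n)$ steps, $\log(\pi_H/\mu_0)$ varies by at most $1/n$ on the remaining box. Up to relative error $O(1/n)$, the integral over that box is a product of explicit factors, integrals of bounded dimension, and the acceptance probability of Section A.5. The last factor is at least $e^{-2}$ and can be estimated by simulation.

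By Hoeffding's inequality, polynomial cost gives $Z_\theta$ with relative error $O(1/n)$ and any prescribed polynomially small failure probability.

**Discretisation.** Differentiating the explicit densities gives $\int|w|\,d|\rho_\theta-\rho_{\theta'}|\le C|\theta-\theta'|$. Couple the two Poisson processes through their common intensity. The expected number of edges meeting an unshared point is at most $Cn^2|\theta-\theta'|$. This bounds the total variation distance between the two laws of $(G,w_1,\dots,w_N)$.

Partition $\Theta$ into polynomially many cells of diameter at most $n^{-18}$, with centres $\bar\theta$. Choose a cell with probability proportional to its prior mass times the estimate of $Z_{\bar\theta}$. Draw $\theta$ from the prior on that cell, and run Algorithm 1 at $\bar\theta$. Stop if a polynomial cost limit is exceeded.

W.h.p., up to $o(1)$ in total variation, this samples the posterior, conditioned on $B$, of the model in which the graph is generated from $\bar\theta$. Let $\mathcal D(G)$ be the total variation distance from that law to the true posterior of $(\theta,w_1,\dots,w_N)$. By the coupling and Lemma A.2, the prior predictive mean of $\mathcal D$ is $O(n^{-16})$.

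The ball of radius $n^{-3}$ around $\theta_0$ has prior mass at least $cn^{-15}$. On it, the law of $G$ changes by $O(1/n)$. Hence $\mathbb E_{\theta_0}\mathcal D=O(1/n)$. ∎

### A.10 Proof of Theorem 5.3

Let $\pi$ also denote the augmented posterior. Take a true periphery node $i$ with $v_i\in[1,2]$. W.h.p. such a node exists, has $d_i\ge c_1\alpha$ for a constant $c_1>0$, and satisfies $\pi(u_i>0)\le\pi(B^c)\le1/\alpha$.

At every time, the law of the chain is at most $\pi/\pi(u_i>0)$. The probability that $i$ leaves the core within $t$ steps is therefore at most
$$t\,\frac{\pi(u_i>0,\ m_i=0)}{\pi(u_i>0)}.\tag{A.16}$$
Let $P_w$ denote the law of the model with a root added at weight $w$.

**The numerator.** By the Bayes identity and Mecke's formula,
$$\mathbb E\sum_j\mathbf 1_{d_j\ge c_1\alpha}\,\pi(u_j>0,\ m_j=0)=\alpha\int P_w(d_{\rm root}\ge c_1\alpha,\ m_{\rm root}=0)\,\rho_c(dw).$$
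If $u\ge\alpha^{-1/2}$, then $P_w(m_{\rm root}=0)\le e^{-\alpha\psi(u,0)}\le e^{-c\sqrt\alpha}$. If $u<\alpha^{-1/2}$ and $v$ is below a small constant, the degree condition has probability at most $e^{-c\alpha}$. The remaining weights have $v/u\ge c\sqrt\alpha$, and so have $\rho_c$-mass at most $e^{-c\sqrt\alpha}$. By Markov's inequality, the numerator is w.h.p. at most $e^{-c\sqrt\alpha}$.

**The denominator.** Put $s=\min(a,1)/2$ and $u_1=\alpha^{-1/(2+s)}$. Compare roots at $(0,v)$ and at $(u,v)$, where $u\in[u_1,2u_1]$ and $v\in[1,2]$.

For another point $(u',v')$, put $t_1=2uu'$ and $t_2=2vv'$. The chi-square divergence of the first edge law from the second is at most
$$t_1^2e^{t_1}\Big(1+\frac1{t_1+t_2}\Big)\le e^{t_1}\big(t_1^2+t_1^{1+s}t_2^{-s}\big).$$
Its $\rho$-integral is at most $Cu_1^{1+s}$, because $\tau>0$ and $s<a$. The loop at the root contributes a bounded factor. By the exponential formula for Poisson processes and Cauchy–Schwarz, every event $\mathcal R$ satisfies
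$$P_{(0,v)}(\mathcal R)^2\le e^{C/u_1}P_{(u,v)}(\mathcal R).$$

Let $\mathcal R$ be the event that the root is a node with posterior core probability at most $\epsilon$. By the Bayes identity,
$$\alpha\int P_w(\mathcal R)\,\rho_c(dw)\le\epsilon\,\mathbb EN\le C\epsilon\alpha^2.$$
The density of $\rho_c$ on $[u_1,2u_1]\times[1,2]$ is at least $e^{-C/u_1}$. So the expected number of periphery nodes with $v\in[1,2]$ and posterior core probability at most $\epsilon$ is at most $\sqrt\epsilon\,e^{C/u_1}$.

Take $\epsilon=e^{-4C/u_1}$. Then w.h.p. the denominator of (A.16) is at least $\exp(-4C\alpha^{1/(2+s)})=e^{-o(\sqrt\alpha)}$. Substituting both bounds into (A.16), and decreasing $c$, proves the theorem. ∎
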